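\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}

\title{Restoring one synapse to prove that noise-driven pruning
preserves the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moore and Chaudhuri showed that a symmetric, diagonally-dominant network
can discard most of its synapses and still approximately keep its
spectrum, using only synaptic weights and noise-driven covariances. Their
proof invokes the matrix Chernoff bound, which is derived from Lieb's
concavity theorem. How much of this machinery is needed? Here we give a
short, self-contained proof that compares the pruned network with the same
network after one synapse has been restored. The comparison uses only the
fundamental theorem of calculus and the scalar Jensen inequality. It
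controls both ends of the spectrum at once, and recovers the theorem with
the same constants and failure probabilities.
\end{abstract}

\section{Introduction}
A recurrent network that removes synapses risks changing its own dynamics.
Whether a given synapse can be spared depends on the rest of the network,
which the synapse cannot observe. Moore and Chaudhuri \cite{moore20} found
that background noise supplies the missing information. Their rule,
noise-prune, keeps each synapse with a probability computed from its
weight and the fluctuations of the two neurons it joins. For symmetric,
diagonally-dominant networks of $N$ neurons, they proved that
$O(N\log N/\epsilon^2)$ surviving synapses preserve every eigenvalue to
relative error $\epsilon$.

The difficult step is to show that a random sum of non-commuting matrices,
one per synapse, stays close to its mean in every direction. Following the
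strategy of Spielman and Srivastava \cite{spielman11}, they settle this
step by citing a matrix concentration inequality \cite{tropp12}. That
inequality rests in turn on a deep concavity theorem of Lieb
\cite{lieb73}.

Here we show that the step can be done directly. We use size biasing, a
method from scalar probability \cite{ghosh11, arratia15}, which for
pruning amounts to forcing one synapse to survive. The effect of this
change needs to be measured only along the direction of that same synapse.
Along this direction, the matrix exponential changes no more than a scalar
exponential would, and so the scalar argument goes through. The proof
cites no matrix concentration bound or trace inequality, and needs no
variance calculation for the random sum.

\section{Problem setup}
We consider $N\ge 2$ neurons with linear dynamics
\begin{equation}\label{eq:dynamics}
\frac{dx}{dt}=Ax+b+\sigma\xi(t),
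\end{equation}
where $b$ is a constant input, $\sigma>0$, and $\xi$ has independent
standard Gaussian white-noise entries. The matrix $A$ is symmetric and
negative definite, and we write $B=-A$. An edge is an unordered pair
$\{i,j\}$ with $i\neq j$ and weight $w_{ij}=A_{ij}\neq0$, of either sign.
We assume diagonal dominance, so that each neuron has an excess leak
\[
d_i=B_{ii}-\sum_{j\neq i}|w_{ij}|\ \ge 0 .
\]

The aim of pruning is a matrix $A^{sparse}=-B^{sparse}$ that has few edges
and is spectrally similar to $A$ \cite{spielmanteng11}, meaning that
\begin{equation}\label{eq:similar}
|x^T(A^{sparse}-A)x|\le\epsilon\,|x^TAx|\qquad\forall x\in\mathbb{R}^N .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\preceq$ is the positive
semidefinite order, and logarithms are natural.

\section{The noise-driven pruning rule and its guarantee}
Let $C$ be the stationary covariance matrix of Eq.~\ref{eq:dynamics}.
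Given a constant $K>0$, noise-prune assigns to the edge $\{i,j\}$ the
probability
\begin{equation}\label{eq:rule}
p_{ij}=\min\Big\{1,\;
K|w_{ij}|\big(C_{ii}+C_{jj}-2\sgn(w_{ij})\,C_{ij}\big)\Big\}.
\end{equation}
Edges survive independently with these probabilities. A surviving edge
gets weight $A^{sparse}_{ij}=A^{sparse}_{ji}=w_{ij}/p_{ij}$, and all other
weights become $0$. The diagonal is adjusted to leave each $d_i$
unchanged. This is the ``matched diagonal'' setting in which the result of
\cite{moore20} is proved.

\paragraph{Theorem (Moore and Chaudhuri).}
{\itshape Let $0<\epsilon<1$, $\kappa=K\sigma^2/2$ and
$\phi(t)=(1+t)\log(1+t)-t$. The expected number of surviving edges is at
most $N\kappa$, and Eq.~\ref{eq:similar} fails with probability at most
\begin{equation}\label{eq:failure}
Ne^{-\kappa\phi(-\epsilon)}+Ne^{-\kappa\phi(\epsilon)}
\;\le\;Ne^{-\kappa\epsilon^2/2}+Ne^{-\kappa\epsilon^2/3}.
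\end{equation}
In particular, $\kappa=4\log(N)/\epsilon^2$ leaves at most
$4N\log(N)/\epsilon^2$ edges on average, and Eq.~\ref{eq:similar} holds
with probability at least $1-N^{-1}-N^{-1/3}$.}

\medskip
The constant $\kappa$ is called $K_{deg}$ in \cite{moore20}. The right
side of Eq.~\ref{eq:failure} is the bound in the main text of that paper,
and the left side is the sharper bound in its supplement.

\section{Proofs}
The argument has two parts. First, we prove a sampling bound for rank-one
pieces that sum to the identity. This part contains the simplification.
Second, we check that noise-prune is such a sampling process, using the
change of coordinates from \cite{spielman11, moore20}.

\subsection{Derivation of the sampling bound}\label{sec:sampling}
Let $\kappa>0$. Take finitely many non-zero vectors $u_k\in\mathbb{R}^N$
and probabilities $p_k$ with
\begin{equation}\label{eq:hyp}
\sum_k u_ku_k^T=I,\qquad p_k\ge\min\{1,\kappa\|u_k\|^2\}.
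\end{equation}
Let $z_k\in\{0,1\}$ be independent with means $p_k$, and set
$S=\sum_k (z_k/p_k)\,u_ku_k^T$. We show that, in any dimension $N\ge1$ and
for $0<\epsilon<1$,
\begin{equation}\label{eq:tails}
P[\lambda_{min}(S)\le1-\epsilon]\le Ne^{-\kappa\phi(-\epsilon)},\qquad
P[\lambda_{max}(S)\ge1+\epsilon]\le Ne^{-\kappa\phi(\epsilon)}.
\end{equation}

\paragraph{Effect of one rank-one piece}
For any real symmetric matrix $H$, vector $u\neq0$ and real number $c$,
\begin{equation}\label{eq:one}
\frac{u^Te^{H+cuu^T}u}{u^Te^{H}u}
\quad\text{lies between}\quad 1\quad\text{and}\quad e^{c\|u\|^2},
\end{equation}
endpoints included. To prove this, we may assume that $c\neq0$ and, by
rescaling, that $\|u\|=1$. Write $G=H+cuu^T$, $g=u^Te^Gu>0$ and
$h=u^Te^Hu>0$. In an orthonormal eigenbasis of $G$, the number
$u^Te^{sG}u$ is a weighted average of the numbers $(e^{\lambda_i(G)})^s$,
with weights that do not depend on $s$. For $0\le s\le 1$, concavity of
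$y\mapsto y^s$ thus gives $0<u^Te^{sG}u\le g^s$. Likewise
$0<u^Te^{(1-s)H}u\le h^{1-s}$.

By the product rule,
$\frac{d}{ds}\,e^{sG}e^{(1-s)H}=c\,e^{sG}uu^Te^{(1-s)H}$. Multiply by
$u^T$ on the left and $u$ on the right, and integrate:
\begin{equation}\label{eq:logmean}
0<\frac{g-h}{c}
=\int_0^1\big(u^Te^{sG}u\big)\big(u^Te^{(1-s)H}u\big)\,ds
\le\int_0^1 g^sh^{1-s}\,ds=\frac{g-h}{\log(g/h)} .
\end{equation}
(Positivity of the first integral shows that $g\ne h$.) Dividing by the
last expression gives $0<\log(g/h)/c\le1$, which is Eq.~\ref{eq:one}.

\paragraph{Restoring one synapse}
Let
\[
S_k=S+\frac{1-z_k}{p_k}\,u_ku_k^T
\]
be the same sample with piece $k$ forced to survive. By independence,
$S_k$ has the distribution of $S$ conditioned on $z_k=1$. Define
$m(\theta)=\E\tr e^{\theta S}$ for real $\theta$. The expectation is a
finite sum and can be differentiated term by term. Expanding $I$ and $S$
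into their pieces gives
\begin{align}
m(\theta)&=\E\tr\big(Ie^{\theta S}\big)
 =\sum_k\E\big[u_k^Te^{\theta S}u_k\big],\label{eq:m}\\
m'(\theta)&=\E\tr\big(Se^{\theta S}\big)
 =\sum_k\E\Big[\frac{z_k}{p_k}\,u_k^Te^{\theta S}u_k\Big]
 =\sum_k\E\big[u_k^Te^{\theta S_k}u_k\big].\label{eq:mprime}
\end{align}
The restored piece has size $0\le(1-z_k)\|u_k\|^2/p_k\le1/\kappa$, because
either $p_k\ge\kappa\|u_k\|^2$ or $p_k=z_k=1$. So Eq.~\ref{eq:one}, with
$H=\theta S$ and $c=\theta(1-z_k)/p_k$, shows that
$u_k^Te^{\theta S_k}u_k$ equals $u_k^Te^{\theta S}u_k$ times a factor
between $1$ and $e^{\theta/\kappa}$. Comparing Eqs.~\ref{eq:m} and
\ref{eq:mprime} term by term,
\begin{equation}\label{eq:ode}
m'(\theta)/m(\theta)\quad\text{lies between}\quad 1
\quad\text{and}\quad e^{\theta/\kappa}.
\end{equation}

\paragraph{Both ends of the spectrum}
By Eq.~\ref{eq:ode}, the function $\log m(\theta)-\kappa e^{\theta/\kappa}$
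is non-decreasing for $\theta\le0$ and non-increasing for $\theta\ge0$. It
is therefore largest at $\theta=0$, where $m(0)=N$. Hence
\begin{equation}\label{eq:mgf}
m(\theta)\le N\exp\big(\kappa(e^{\theta/\kappa}-1)\big)
\qquad\forall\theta\in\mathbb{R}.
\end{equation}
Take $t=-\epsilon$ for the first event in Eq.~\ref{eq:tails} and
$t=\epsilon$ for the second, and set $\theta=\kappa\log(1+t)$. Since
$\theta$ has the sign of $t$, the event implies
$\tr e^{\theta S}\ge e^{\theta(1+t)}$. By Markov's inequality, its
probability is at most
\[
e^{-\theta(1+t)}m(\theta)\le Ne^{-\kappa(1+t)\log(1+t)+\kappa t}
=Ne^{-\kappa\phi(t)} .
\]
This proves Eq.~\ref{eq:tails}.

\subsection{Applying the bound to noise-driven probabilities}
\label{sec:apply}
Let $\delta_1,\dots,\delta_N$ be the standard basis vectors. For each edge
$k=\{i,j\}$ with $i>j$, set
\[
v_k=\sqrt{|w_{ij}|}\,\big(\delta_i-\sgn(w_{ij})\,\delta_j\big),
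\qquad p_k=p_{ij},
\]
and let $z_k$ indicate that the edge survives. For each neuron with
$d_i>0$, add one more piece $v_k=\sqrt{d_i}\,\delta_i$, with $p_k=z_k=1$.
Comparing entries shows that
\[
B=\sum_kv_kv_k^T,\qquad B^{sparse}=\sum_k\frac{z_k}{p_k}\,v_kv_k^T .
\]
Thus the vectors $u_k=B^{-1/2}v_k$ satisfy $\sum_ku_ku_k^T=I$, and
$S=B^{-1/2}B^{sparse}B^{-1/2}$.

The stationary solution of Eq.~\ref{eq:dynamics} differs from its mean by
$\sigma\int_0^\infty e^{-Bs}\xi(t-s)\,ds$, so
$C=\sigma^2\int_0^\infty e^{-2Bs}ds=\sigma^2B^{-1}/2$. For an edge
$k=\{i,j\}$ this gives
\begin{equation}\label{eq:cov}
\kappa\|u_k\|^2=\kappa\,v_k^TB^{-1}v_k=K\,v_k^TCv_k
=K|w_{ij}|\big(C_{ii}+C_{jj}-2\sgn(w_{ij})\,C_{ij}\big).
\end{equation}
Hence Eq.~\ref{eq:hyp} holds, and the expected number of surviving edges
is
\[
\mu=\sum_{\text{edges}}p_{ij}\le\kappa\sum_k\|u_k\|^2=\kappa\tr I=N\kappa .
\]
Equality holds when every $d_i$ is $0$ and no probability is capped at
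$1$.

Outside the two events in Eq.~\ref{eq:tails}, we have
$|y^T(S-I)y|\le\epsilon\,y^Ty$ for all $y$. Substituting $y=B^{1/2}x$
gives Eq.~\ref{eq:similar}. Finally, the series
$\phi(t)=\sum_{n\ge2}\frac{(-t)^n}{n(n-1)}$ shows that
$\phi(-\epsilon)\ge\epsilon^2/2$ and
$\phi(\epsilon)\ge\epsilon^2/2-\epsilon^3/6\ge\epsilon^2/3$. This gives
Eq.~\ref{eq:failure} and completes the proof of the theorem.
\hfill$\square$

\section{Extensions}
The following consequences and variants, which accompany the theorem in
\cite{moore20}, also follow from the bound above.

\paragraph{Timescales and variances}
Eq.~\ref{eq:similar} says that
$(1-\epsilon)B\preceq B^{sparse}\preceq(1+\epsilon)B$. By the
Courant--Fischer min--max formula, each ordered eigenvalue is then
preserved to relative error $\epsilon$. The pruned network has covariance
$C^{sparse}=\frac{\sigma^2}{2}B^{-1/2}S^{-1}B^{-1/2}$, so
$C/(1+\epsilon)\preceq C^{sparse}\preceq C/(1-\epsilon)$.

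\paragraph{Fluctuations in the number of edges}
Suppose there is at least one edge. Apply Eq.~\ref{eq:tails} in dimension
one, with $u_k=\sqrt{p_k/\mu}$ for each edge and with $\mu$ in place of
$\kappa$. Then $\mu S$ is the number of surviving edges. It lies within
$\epsilon\mu$ of its mean with probability at least
$1-2e^{-\mu\epsilon^2/3}$.

\paragraph{Inexact probabilities}
Eq.~\ref{eq:hyp} only bounds each $p_k$ from below. Any edges may
therefore be oversampled, or kept outright, without affecting
Eq.~\ref{eq:failure}. If the quantities in Eq.~\ref{eq:cov} are
underestimated before capping, but remain at least a fraction $\alpha$ of
their true values, then Eq.~\ref{eq:hyp} holds with $\alpha\kappa$ in
place of $\kappa$. The right side of Eq.~\ref{eq:failure} then bounds the
failure probability at accuracy $\epsilon/\sqrt\alpha$, provided that
$\epsilon/\sqrt\alpha<1$.

\paragraph{Networks without diagonal dominance}
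Let $A$ be any symmetric negative definite matrix, and choose $\gamma\ge0$
so that $B+\gamma I$ is diagonally dominant. Since
$(B+\gamma I)^{-1}\preceq B^{-1}$, the probabilities in Eq.~\ref{eq:rule}
oversample the edges of $B+\gamma I$. Pruning that matrix with them
produces $B^{sparse}+\gamma I$. Thus, with failure probability at most
Eq.~\ref{eq:failure},
\[
|x^T(A^{sparse}-A)x|\le\epsilon|x^TAx|+\epsilon\gamma\|x\|^2
\qquad\forall x\in\mathbb{R}^N .
\]

\paragraph{Singular networks}
If $B$ is symmetric with all $d_i\ge0$ but is singular, every $v_k$ lies
in its range. The proof applies on that subspace, with edge probabilities
$\min\{1,\kappa\,v_k^TB^{+}v_k\}$, where $B^+$ is the pseudoinverse.

\paragraph{Rectified linear networks}
In a rectified linear network, a set $\Gamma$ of active neurons is coupled
through the principal submatrix $A_\Gamma$. Prune with the probabilities
of the linear network, and restrict Eq.~\ref{eq:similar} to vectors
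supported on $\Gamma$. This gives the same approximation for $A_\Gamma$
and $A^{sparse}_\Gamma$, for all $\Gamma$ simultaneously.

\section{Discussion}
The theorem, the pruning rule, the covariance formula for the
probabilities and the extensions are due to Moore and Chaudhuri
\cite{moore20}. The transformation to the identity and the edge count come
from Spielman and Srivastava \cite{spielman11}. Section~\ref{sec:apply}
only condenses these steps. Applying Markov's inequality to a trace
exponential is the idea of Ahlswede and Winter \cite{ahlswede02}.
Concentration through bounded size-bias couplings is due to Ghosh and
Goldstein \cite{ghosh11}, and the passage from Eq.~\ref{eq:ode} to
Eq.~\ref{eq:tails} is the scalar calculation of Arratia and Baxendale
\cite[Section 4]{arratia15}. The first equality in Eq.~\ref{eq:logmean} is
Duhamel's formula, and we claim no priority for Eq.~\ref{eq:one} on its
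own. Our contribution is the observation that Eqs.~\ref{eq:m} and
\ref{eq:mprime} reduce the whole matrix problem to this one rank-one
inequality. We have not seen this argument elsewhere.

Earlier proofs of sampling bounds use the non-commutative Khintchine
inequality \cite{rudelson99}, the Golden--Thompson inequality
\cite{ahlswede02, oliveira10}, or Lieb's theorem \cite{tropp12}. The last
gives exactly Eq.~\ref{eq:tails}, and it remains the tool used in recent
analyses of sparsification \cite{goranci26, marcussen26}. Tropp has also
given an elementary treatment of expected norms through symmetrization
\cite{tropp16}, and lower-tail comparisons through Stein's method and
Stahl's theorem \cite{tropp25}.

The closest matrix argument is that of Mackey, Jordan, Chen, Farrell and
Tropp \cite{mackey14}, which builds on Chatterjee \cite{chatterjee07}. It
also avoids Lieb's theorem, and the plan of bounding the derivative of the
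expected trace exponential is theirs. They construct an exchangeable pair,
rewrite the derivative with an antisymmetry identity, apply a mean value
trace inequality, and then bound a matrix-valued conditional variance. For
our $S$ that variance is at most $(S+I)/(2\kappa)$, and their Theorem 4.1
yields the right side of Eq.~\ref{eq:failure} but not the sharper left
side. Restoring one synapse removes the exchangeable pair and the
conditional variance, because $m$ and $m'$ are already sums of the same
form. It also replaces the trace inequality with scalar concavity. For a
rank-one difference, their inequality bounds $(g-h)/c$ by the arithmetic
mean of $g$ and $h$. Eq.~\ref{eq:logmean} gives the smaller logarithmic
mean, from which the exact factor in Eq.~\ref{eq:one} follows at once.

The proof is short because it uses the structure of pruning, in which each
random term is a fixed rank-one matrix that is either kept or dropped. The
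general inequalities of \cite{tropp12, mackey14} cover many other random
sums, and we do not reprove them. Like the original theorem, the result
concerns symmetric networks with a matched diagonal. It does not account
for the good performance on directed networks seen numerically in
\cite{moore20}.

\section*{Broader Impact}
This work simplifies the proof of an existing result and introduces no new
algorithm. It may make spectral sparsification easier to teach and to
verify.

\end{document}
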